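# Random Delays Can Speed Up the Two-Stage Distributed Simplex Exponentially

Claude

*Autonomous unpublished manuscript*

Abstract— **In the Two-Stage Distributed Simplex algorithm, $N$ agents solve a linear program with $d$ coupling constraints by exchanging bases and generating columns in parallel. We ask whether this parallel work pays off, for fixed $d$, all-to-all communication and feasible initial bases. The answer depends on the timing. Let each agent control one variable in $[0,1]$. If the agents are synchronous, with bounded costs and bounded integer coupling coefficients, then every round after the first lowers the cost by at most a constant, however large $N$ is. If each agent misses each round independently with a fixed probability, then the expected optimality gap decays geometrically, at a rate independent of $N$ and of the data. On a problem with one coupling constraint, the delays reduce the expected number of rounds from $\Omega(N)$ to $O(\log N)$. For general local polytopes with bounded data and a feasibility margin, we prove a geometric rate independent of $N$, down to an explicit error floor.**

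## I. Introduction

The main reason to distribute an optimization problem is that many agents can work on it at once. Delays are usually seen as an obstacle to this, and the theory of asynchronous algorithms mostly asks how much delay can be tolerated [1]. This paper concerns an algorithm in which the delays can be the source of the parallel speed-up.

Bürger, Notarstefano and Allgöwer [2] introduced the Two-Stage Distributed Simplex for linear programs with private local constraints and $d$ coupling constraints. It combines the exchange of bases [3], [4] with Dantzig–Wolfe column generation [5]. Convergence is proved in [2], and for later relatives in [6], [7], but we know of no published rate for the algorithm. Bounds for related methods grow with the size of a basis, which here is $N+d$. Clarkson's algorithm [8] and its gossip versions [9] use $O(D\log n)$ rounds for $n$ constraints and bases of size $D$. The relative progress per simplex pivot guaranteed in [10] is at most the inverse of the basis size. Benefits of asynchrony have been reported experimentally for column generation [11], and established for some Jacobi iterations [12].

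We ask whether $N$ agents that generate columns simultaneously make $N$ times the progress of one. We study the unmodified algorithm, with all-to-all communication and feasible initial bases, and obtain three results. First, let the local sets be intervals and the agents synchronous. Then the progress of each round after the first is bounded by a sum over only $d$ agents. Second, let the same agents miss rounds at random. Then any $d+1$ rounds remove a fixed fraction of the optimality gap in expectation, and the fraction depends only on $d$ and the miss probability. Together, these results separate the two schedules exponentially on an elementary allocation problem. Third, the speed-up extends to arbitrary local polytopes with bounded data and a feasibility margin. For large $N$, any fixed expected error per agent is then reached in a number of rounds independent of $N$.

The problem and the two schedules are defined in § II. In § III we recall the algorithm and prepare two lemmas. The results are stated, proved and discussed in § IV.

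## II. Problem Statement

### A. Distributed Linear Programs

Agent $i\in\{1,\dots,N\}$ chooses a vector $x_i$ from a nonempty polytope $\mathcal X_i$. Together the agents solve

$$OP:\qquad \min_{x_i\in\mathcal X_i}\ \sum_{i=1}^N c_i^Tx_i\qquad\text{s.t.}\quad\sum_{i=1}^N A_ix_i=b_0,$$

where $b_0\in\mathbb R^d$ and $d\ge1$. We fix an optimal solution $x^*$ and denote its cost by $\phi^*$. The *data vector* of a decision is

$$u_i(x_i):=(c_i^Tx_i,\ A_ix_i)\in\mathbb R^{1+d}.$$

We speak of *interval agents* if $\mathcal X_i=[0,1]$ for all $i$. Then $c_i$ is a scalar and $A_i$ is a vector, written $a_i$. This case contains every linear program with $d$ equations and bounded variables.

### B. Communication Network and Schedules

Time is divided into rounds $t=0,1,\dots$. In each round an agent is either *active* or *idle*. An active agent receives the states that all agents held at the beginning of the round, and updates its own. An idle agent keeps its old state, which remains available to the others. We compare two schedules.

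*Definition 2.1 (Schedules):* In the *synchronous schedule*, all agents are active in every round. In the *random schedule* with parameter $p\in(0,1)$, each agent is active in each round with probability $p$, independently over agents and rounds. □

A round counts as one unit of time in both schedules, so the random schedule gets no credit for avoiding waiting times.

## III. A Review of the Two-Stage Distributed Simplex

### A. Master Program and Prices

The master program $MP$ writes each $x_i$ as a convex combination of the extreme points of $\mathcal X_i$. It has one column per extreme point, $d$ coupling rows and $N$ convexity rows. We identify a column with its owner $i$ and its data vector $u$.

By a *basis* we always mean a feasible basis of $MP$. It has $N+d$ columns, and every agent owns at least one. Hence at most $d$ agents own more than one column, and we call these agents *split*.

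A basis determines dual variables $y\in\mathbb R^d$ and $\pi\in\mathbb R^N$. With the *price vector* $\omega:=(1,-y)$, a column $u$ of agent $i$ has reduced cost $\omega^Tu-\pi_i$.

### B. The Algorithm

The state of an agent is a basis. In [2] the first bases are found by a big-M method. We study the algorithm after this phase, or after a warm start, and assume the following throughout.

*Assumption 3.1 (Feasible start):* At the beginning of round $0$, every agent holds a basis of $MP$. These bases may differ. □

The *pool* $\mathbb P_t$ is the union of the bases held at the beginning of round $t$. In our network the algorithm of [2] takes the following form.

> *Two-Stage Distributed Simplex:* In round $t$, each active agent $i$ performs two steps.
>
> (S-I) It solves $MP$ restricted to $\mathbb P_t$ by the lexicographic simplex method, obtaining a basis $\mathbb B_t$ with dual variables $(y_t,\pi_t)$ and price vector $\omega_t$.
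>
> (S-II) It minimizes $\omega_t^Tu_i(x_i)$ over $\mathcal X_i$. If the minimum is below $\pi_{t,i}$, it generates the column of a minimizing extreme point and pivots it into $\mathbb B_t$. It stores the resulting basis and discards all other columns.

By the lexicographic rules, $\mathbb B_t$ depends only on the pool and is unaffected by the removal of nonbasic columns. Ties in (S-II) are broken by any fixed rule. Let $x^t$ be the solution of $OP$ given by $\mathbb B_t$, let $\phi_t$ be its cost, and let

$$G_t:=\phi_t-\phi^*$$

be the *optimality gap*. These quantities are determined by the activations before round $t$. We use four immediate properties.

(P1) The gap never increases. Indeed, either an active agent stores a basis of cost at most $\phi_t$, or the pool is unchanged.

(P2) The multiplier $\pi_{t,i}$ is the minimum of $\omega_t^Tu$ over the columns of agent $i$ in $\mathbb P_t$. Its columns in $\mathbb B_t$ attain this minimum.

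(P3) If agent $i$ is active in round $t$, it stores a column $r_{t,i}$ of its own that minimizes $\omega_t^Tu_i$ over $\mathcal X_i$. This is the generated column if there is one, and otherwise its first column in $\mathbb B_t$. We call $r_{t,i}$ the *response* of agent $i$, and define it in the same way when the agent is idle.

(P4) The pivot of one agent never removes the only column of another agent from the basis.

### C. Two Lemmas

The first lemma expresses progress as a sum over the agents.

*Lemma 3.2 (Progress identity):* For any $\omega=(1,-y)$ and any rounds $s,t$,

$$\phi_s-\phi_t=\sum_i\omega^T\big(u_i(x_i^s)-u_i(x_i^t)\big).\tag{1}$$

In particular, with $\bar u_i:=u_i(x_i^0)$,

$$G_0-G_t=\sum_iY_{t,i},\qquad Y_{t,i}:=\omega_t^T\bar u_i-\pi_{t,i}.\tag{2}$$

Moreover, $Y_{t,i}\ge0$ if the columns of agent $i$ in $\mathbb B_0$ belong to $\mathbb P_t$. □

*Proof:* Both solutions satisfy the coupling constraints, so the terms with $y$ cancel in (1). By (P2), $\omega_t^Tu_i(x_i^t)=\pi_{t,i}$, which gives (2). The last claim follows from (P2), since $\bar u_i$ is a convex combination of the columns of agent $i$ in $\mathbb B_0$. ■

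The second lemma is a standard consequence of the decomposition theorem for polyhedra [13]. It represents a joint move of all agents as an average of moves of small groups.

*Lemma 3.3 (Sparse representation):* Let $\delta_1,\dots,\delta_N\in\mathbb R^{1+d}$ have sum $\delta$. There is a random vector $\mu\in\mathbb R^N_{\ge0}$, with at most $d+1$ nonzero entries, such that $\sum_i\mu_i\delta_i=\delta$ always and $\mathbb E\mu_i\le1$ for every $i$. □

*Proof:* The pointed polyhedron $\{\mu\ge0:\sum_i\mu_i\delta_i=\delta\}$ contains the all-ones vector. That vector is therefore a convex combination of vertices plus a nonnegative vector. Each vertex has at most $d+1$ nonzero entries. Choose a vertex at random, with the convex coefficients as probabilities. ■

## IV. Synchronous versus Delayed Execution

### A. Synchronous Interval Agents

In a synchronous round, a constant fraction of the agents may generate improving columns. Nevertheless, the progress is limited by the $d$ split agents.

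*Theorem 4.1 (No parallel speed-up):* Consider interval agents under the synchronous schedule. For every $t\ge1$,

$$G_t-G_{t+1}\le\sum_{i\text{ split in }\mathbb B_t}\big|a_i^T(y_t-y_{t-1})\big|.\tag{3}$$

If the $a_i$ are integer vectors and all $d\times d$ minors of $[a_1,\dots,a_N]$ have absolute value at most $\Delta$, then

$$G_t-G_{t+1}\le d(1+d\Delta)\max_i|c_i|.\tag{4}$$

□

*Proof:* Each agent has two columns, so every basis has exactly $d$ split agents. A split agent has no column to generate and stores $\mathbb B_t$ itself. Hence, for every $t\ge0$, the pool $\mathbb P_{t+1}$ consists of $\mathbb B_t$ and the columns generated in round $t$.

Let $t\ge1$. We apply (1) with the price of the *previous* round:

$$G_t-G_{t+1}=\sum_i(c_i-y_{t-1}^Ta_i)(x_i^t-x_i^{t+1}).$$

There are three kinds of agents.

An agent that is not split in $\mathbb B_t$ and generates nothing in round $t$ has a single column in $\mathbb P_{t+1}$. Its term is zero.

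Next, let agent $i$ generate a column in round $t$. By (P2) this column is not in $\mathbb P_t$, so the agent has a single column in $\mathbb P_t$. It was therefore not split in $\mathbb B_{t-1}$, and it generated nothing in round $t-1$. Thus $x_i^t=x_i^{t-1}$ minimizes $(c_i-y_{t-1}^Ta_i)x_i$ over $[0,1]$, and its term is at most zero.

Finally, an agent that is split in $\mathbb B_t$ has $c_i=y_t^Ta_i$. Its term is at most $|a_i^T(y_t-y_{t-1})|$. This proves (3).

For (4), the vectors $a_j$ of the agents split in $\mathbb B_{t-1}$ form a basis of $\mathbb R^d$ and satisfy $y_{t-1}^Ta_j=c_j$. By Cramer's rule, every $a_i$ is a combination of them with coefficients of absolute value at most $\Delta$. Each term of (3) equals $|c_i-y_{t-1}^Ta_i|$ and is therefore at most $(1+d\Delta)\max_j|c_j|$. ■

For bounded costs and fixed $d$ and $\Delta$, any gap of order $N$ that survives the first round thus takes $\Omega(N)$ further rounds even to halve.

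### B. Interval Agents with Random Delays

The last proof relies on all agents discarding their rejected columns at the same time. An idle agent keeps its rejected column available, and this changes the rate.

*Theorem 4.2 (Rate independent of the number of agents):* Consider interval agents with arbitrary real data under the random schedule. Then

$$\mathbb E\,G_t\le(1-\gamma)^{\lfloor t/(d+1)\rfloor}G_0,\qquad\gamma:=\frac{p^{d+2}(1-p)^{d(d+3)/2}}{(d+1)^2}.$$

□

The proof adapts an idea of Clarkson [8]. At any price, some member of an improving group of at most $d+1$ agents is attracted to the group's move. Among $d+2$ prices, one member must therefore be attracted twice.

*Proof:* The initial bases are arbitrary. By conditioning on the past and using (P1), it suffices to show that $\mathbb E(G_0-G_{d+1})\ge\gamma G_0$ when $G_0>0$.

Set $\delta_i:=\bar u_i-u_i(x_i^*)$, so that $\sum_i\delta_i=(G_0,0)$. Draw $\mu$ from Lemma 3.3, independently of the schedule. For every $t$ we have $\sum_i\mu_i\omega_t^T\delta_i=G_0$. We can therefore let $i_t$ be the smallest index with

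$$\mu_{i_t}\,\omega_t^T\delta_{i_t}\ge\frac{G_0}{d+1}.\tag{5}$$

Fix an agent $j$ that is split in $\mathbb B_0$. Let $\tau$ be the first $t$ with $i_t\in\{j,i_0,\dots,i_{t-1}\}$. Since $\omega_0^T\delta_j=0$, we have $\tau\ge1$. Since all $i_t$ lie in the support of $\mu$, we have $\tau\le d+1$.

Let $\mathcal E$ be the event that

- agents $j$ and $i_0$ are active in round $0$, and
- in each round $s$ with $1\le s<\tau$, agent $i_s$ is active and the agents $j,i_0,\dots,i_{s-1}$ are idle.

Both $i_s$ and the event $\{s<\tau\}$ are determined by $\mu$ and the rounds before $s$. Conditioning round by round gives

$$\Pr(\mathcal E)\ge p^2\prod_{s=1}^dp(1-p)^{s+1}=(d+1)^2\gamma.$$

Suppose that $\mathcal E$ occurs. Agent $j$ stores $\mathbb B_0$ in round $0$ and keeps it, so $\mathbb B_0\subseteq\mathbb P_\tau$.

We claim that, for $i=i_\tau$, the pool $\mathbb P_\tau$ contains a column minimizing $\omega_\tau^Tu_i$ over $[0,1]$. If $i=j$, both of its columns lie in $\mathbb B_0$. Otherwise $i=i_s$ for some $s<\tau$. By (5), both $\omega_s^T\delta_i$ and $\omega_\tau^T\delta_i$ are positive. The functions $\omega_s^Tu_i$ and $\omega_\tau^Tu_i$ thus have nonzero slopes of the same sign, and hence the same minimizer. Its column is $r_{s,i}$, which the agent has kept since round $s$. This proves the claim.

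By the claim and (P2), $Y_{\tau,i}\ge\omega_\tau^T\delta_i$. Now consider

$$Z:=\sum_{t=1}^{d+1}\mathbf 1[\mathbb B_0\subseteq\mathbb P_t]\sum_i\mu_iY_{t,i}.$$

All its terms are nonnegative by Lemma 3.2. On $\mathcal E$, one of them is at least $G_0/(d+1)$. Hence $\mathbb EZ\ge(d+1)\gamma G_0$.

On the other hand, $\mu$ is independent of the run and $\mathbb E\mu_i\le1$. Averaging over $\mu$ first, and using (2) and (P1), gives

$$\mathbb EZ\le\sum_{t=1}^{d+1}\mathbb E(G_0-G_t)\le(d+1)\,\mathbb E(G_0-G_{d+1}).$$

The two bounds prove the theorem. ■

Let $T$ denote the first round at whose beginning every agent holds a basis of cost $\phi^*$.

*Corollary 4.3 (Exact solution):* Consider interval agents with integer data under the random schedule. If the $c_i$ and the entries of the $a_i$ have absolute value at most $U$, then

$$\mathbb E\,T=O\big(\gamma^{-1}d^2\log(2dNU)\big).$$

If $MP$ is primal nondegenerate, then within the same expected time the agents agree on a common optimal basis. □

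*Proof:* The cost of a basis is a fraction with denominator at most $(dU)^d$, so a positive gap is at least $(dU)^{-2d}$. Also $G_0\le NU$. With $R:=NU(dU)^{2d}$, Theorem 4.2 and Markov's inequality give

$$\Pr(G_{k(d+1)}>0)\le\min\{1,R(1-\gamma)^k\}.$$

Summing over $k$, the gap vanishes after at most $(d+1)(2+\ln R)/\gamma$ rounds in expectation. After a further $O(p^{-1}\log 2N)$ rounds in expectation, every agent has been active.

In the nondegenerate case, no column has negative reduced cost at a basis of cost $\phi^*$. Nothing more is generated, so $\mathbb B_t$ stays fixed and every active agent adopts it. ■

We now compare the schedules on the problem of assigning a demand to the cheaper half of $N$ equal suppliers.

*Corollary 4.4 (Exponential separation):* Let $N=2n+1\ge3$ and consider

$$\min_{x\in[0,1]^N}\ \sum_{i=1}^N i\,x_i\qquad\text{s.t.}\quad\sum_{i=1}^N2x_i=N.\tag{6}$$

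Let all agents start from the same uniformly random basis. Then $\mathbb ET\ge(N-3)/48$ under the synchronous schedule. Under the random schedule with any fixed $p\in(0,1)$, $\mathbb ET=O(\log N)$. □

*Proof:* The upper bound is Corollary 4.3. For the lower bound, observe that a basis has one split agent $k$ at value $1/2$, with $n$ agents at $0$ and $n$ agents at $1$. Its price is $y=k/2$. By (3), every round after the first gains at most $2n$. Therefore $T\ge G_1/(2n)$.

The optimal split agent is $n+1$, and

$$G_1=\sum_i|i-n-1|\,|x_i^1-x_i^*|.$$

Condition on the initial split agent $k$, and put $h:=|k-n-1|$. An agent strictly between $k$ and $n+1$ starts at its non-optimal endpoint with probability $1/2$. That endpoint is its response to the price $k/2$, so it generates nothing and stays there in $x^1$. Thus $\mathbb E[G_1\mid k]\ge h(h-1)/4$. Since $k$ is uniform,

$$\mathbb EG_1\ge\frac2N\sum_{h=1}^n\frac{h(h-1)}4=\frac{n(n^2-1)}{6N}.$$

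Hence $\mathbb ET\ge(n^2-1)/(12N)\ge(N-3)/48$. ■

This initial condition arises when the agents re-optimize from their previous optimum after the costs have been randomly permuted.

### C. General Local Polytopes

An agent with many extreme points can keep only one newly generated column at a time, so the proof of Theorem 4.2 does not apply. In a large population, however, the idle agents hold a random sample of the responses to each recent price. We show that these samples suffice when no agent dominates the problem.

*Assumption 4.5 (Bounded data and feasibility margin):* All data vectors lie in $[-1,1]^{1+d}$. There is $\sigma\in(0,1]$ such that $OP$ remains feasible when $b_0$ is replaced by $b_0+\sigma Nv$, for each of the $2d$ signed coordinate vectors $v$. □

*Theorem 4.6 (General agents):* Consider the random schedule under Assumption 4.5. Suppose that the columns of each agent can be partitioned into at most $m$ groups, each with data vectors of $\ell_\infty$-diameter at most $\eta\ge0$. Put

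$$K:=4d(d+1)m,\qquad\rho:=p(1-p)^K,$$

$$\Gamma:=\frac{8d}{\sigma}\Big(\eta N+\frac{20dK\ln(KN)}{\rho}\Big).$$

Then

$$\mathbb E\,G_t\le\Gamma+(1-\rho/32)^{\lfloor t/K\rfloor}G_0.$$

□

*Proof:* Write $G:=G_0$ and note that $G\le2N$. We show that

$$G\ge\Gamma\quad\Longrightarrow\quad\Pr\big(G_K\le(1-\rho/16)G\big)\ge\tfrac12.\tag{7}$$

Together with (P1), this gives $\mathbb E(G_K-\Gamma)^+\le(1-\rho/32)(G_0-\Gamma)^+$ for all initial bases, where $z^+:=\max\{z,0\}$. The theorem then follows by iteration.

Assume $G\ge\Gamma$. For $0\le s<K$ and $\omega\in\mathbb R^{1+d}$, define

$$f_{s,i}(\omega):=\big(\omega^T(\bar u_i-r_{s,i})\big)^+.$$

This is the gain that the response from round $s$ offers at the price $\omega$. The proof of (7) has three steps.

*Step 1: In some round, the earlier responses offer a large gain.* We claim that every run has a round $t$, with $1\le t<K$, such that

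$$\sum_{s<t}\sum_if_{s,i}(\omega_t)\ge\frac G8+\Big(\frac{\sigma G}{8d}-\eta N\Big)\|\omega_t\|_1.\tag{8}$$

Fix the run. For each $t<K$, some signed coordinate vector $v$ satisfies $y_t^Tv=\|y_t\|_\infty$. One vector $v$ serves for a set $I$ of at least $K/(2d)=2(d+1)m$ rounds.

Let $x'$ be feasible for the right-hand side $b_0+\sigma Nv$. Set $\lambda:=G/(4N)\le1/2$ and $\hat x:=(1-\lambda)x^*+\lambda x'$. The cost of $\hat x$ is at most $\phi^*+G/2$, and $\sum_iA_i\hat x_i=b_0+\sigma Gv/4$. With $\delta_i:=\bar u_i-u_i(\hat x_i)$ and $\delta:=\sum_i\delta_i$, we obtain

$$\omega_t^T\delta\ge\frac G2+\frac{\sigma G}4\|y_t\|_\infty\qquad\text{for }t\in I.\tag{9}$$

Draw $\mu$ from Lemma 3.3 for these $\delta_i$. Let $F_t$ be the set of agents whose response in round $t$ lies in a group containing none of their responses from rounds $0,\dots,t-1$. Each agent belongs to at most $m$ of these sets. The support of $\mu$ therefore meets at most $(d+1)m\le|I|/2$ of them.

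Consequently there is $t\in I$ for which the support avoids $F_t$ with probability at least $1/2$. We have $t\ge1$, because $F_0$ contains all agents and $\mu\neq0$.

By (P3), $f_{t,i}(\omega_t)\ge(\omega_t^T\delta_i)^+$. Using $\mathbb E\mu_i\le1$ and then (9), we get

$$\sum_{i\notin F_t}f_{t,i}(\omega_t)\ge\mathbb E_\mu\sum_{i\notin F_t}\mu_i(\omega_t^T\delta_i)^+\ge\frac12\,\omega_t^T\delta\ge\frac G8+\frac{\sigma G}{8d}\|\omega_t\|_1.$$

The last inequality uses $\|\omega_t\|_1\le1+d\|y_t\|_\infty$ and $\sigma\le1$.

Each $i\notin F_t$ has a round $s<t$ with $\|r_{s,i}-r_{t,i}\|_\infty\le\eta$. For that round, $f_{s,i}(\omega_t)\ge f_{t,i}(\omega_t)-\eta\|\omega_t\|_1$. Summing over $i\notin F_t$ proves (8).

*Step 2: The idle agents hold representative samples.* Let $S_s$ be the set of agents that are active in round $s$ and idle in rounds $s+1,\dots,K-1$. These sets are disjoint.

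Condition on the rounds before $s$. The functions $f_{s,i}$ are then fixed, and the agents belong to $S_s$ independently, each with probability at least $\rho$. Fix $\omega$ with $\|\omega\|_1\le1$, so that $0\le f_{s,i}(\omega)\le2$. Since $1-e^{-z}\ge z/2$ on $[0,1]$,

$$\mathbb E\exp\Big(-\frac12\sum_{i\in S_s}f_{s,i}(\omega)\Big)\le\exp\Big(-\frac\rho4\sum_if_{s,i}(\omega)\Big).$$

Put $\Lambda:=2(d+3)\ln(KN)$. By Markov's inequality, the bound

$$\sum_{i\in S_s}f_{s,i}(\omega)\ge\frac\rho2\sum_if_{s,i}(\omega)-\Lambda$$

fails with probability at most $e^{-\Lambda/2}=(KN)^{-(d+3)}$.

Later prices depend on the samples, so we need this bound for all $\omega$ at once. Take a union bound over $s<K$ and over the points of the $\ell_1$ unit ball whose coordinates are multiples of $1/((d+1)N)$. There are at most $(KN)^{d+1}$ such points, so the total failure probability is at most $1/8$.

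Rounding a point of the ball toward zero onto this grid changes each $f_{s,i}$ by at most $2/N$. The functions are also positively homogeneous. Hence, with probability at least $7/8$,

$$\sum_{i\in S_s}f_{s,i}(\omega)\ge\frac\rho2\sum_if_{s,i}(\omega)-(\Lambda+3)\|\omega\|_1\quad\text{for all }s<K\text{ and all }\omega.\tag{10}$$

Furthermore, $2N\ge G\ge\Gamma$ implies $\rho N\ge8$. Chebyshev's inequality then gives $\Pr(|S_0|\le1)\le8/49$. With probability at least $1/2$, both (10) and $|S_0|\ge2$ hold.

*Step 3: The sampled gain is realized.* Assume both events, take $t$ from Step 1, and write $w:=\|\omega_t\|_1$.

Let agent $i$ not be split in $\mathbb B_0$. Some other agent belongs to $S_0$, and by (P4) it keeps the column $\bar u_i$ in the pool. Hence $Y_{t,i}\ge0$. If moreover $i\in S_s$ for some $s<t$, then $r_{s,i}\in\mathbb P_t$, and (P2) gives $Y_{t,i}\ge f_{s,i}(\omega_t)$.

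For the at most $d$ split agents, the same two bounds hold after subtracting $2w$, because all data vectors lie in $[-1,1]^{1+d}$. Combining (2), (10) and (8),

$$\begin{aligned}G-G_t&\ge\sum_{s<t}\sum_{i\in S_s}f_{s,i}(\omega_t)-2dw\\&\ge\frac{\rho G}{16}+\Big(\frac{\rho\sigma G}{16d}-\frac{\rho\eta N}2-K(\Lambda+3)-2d\Big)w.\end{aligned}$$

Since $2d\le K$ and $\ln(KN)>2$, we have $K(\Lambda+3)+2d\le10dK\ln(KN)$. The coefficient of $w$ is therefore nonnegative when $G\ge\Gamma$. As $G_K\le G_t$, this proves (7). ■

*Corollary 4.7 (Round bounds):* Consider the random schedule under Assumption 4.5, and let $\varepsilon\in(0,1)$.

(i) Suppose that every $\mathcal X_i$ has at most $m$ extreme points, and let $p=1/K$ with $K=4d(d+1)m$. After $O(K^2\log(2/\varepsilon))$ rounds, the expected gap is at most $\varepsilon N+O(\sigma^{-1}d^2K^2\log(KN))$.

(ii) For arbitrary polytopes and any $p\in(0,1)$, there are $t_0$ and $N_0$, depending only on $d,p,\sigma,\varepsilon$, such that $\mathbb EG_{t_0}\le\varepsilon N$ whenever $N\ge N_0$. □

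*Proof:* Recall that $G_0\le2N$. For (i), take $\eta=0$ and note that $\rho\ge1/(4K)$.

For (ii), take $\eta=\sigma\varepsilon/(24d)$ and cut $[-1,1]^{1+d}$ into $m=\lceil2/\eta\rceil^{d+1}$ equal cubes. Then $\Gamma\le2\varepsilon N/3$ for large $N$. The remaining term is at most $\varepsilon N/3$ after a number of rounds independent of $N$. ■

### D. Discussion

The oscillation of dual prices is a familiar difficulty in column generation, and it is commonly treated by modifying the master program [14]. Theorem 4.1 shows how it can eliminate the parallel speed-up. Every column generated by synchronous interval agents was unattractive at the previous price. All these columns therefore shift the coupling constraints into the same open half-space, and only the split agents can compensate. Idle agents keep columns generated at other prices, so that many improvements can compensate one another.

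The delays are also necessary for Corollary 4.7(ii). After its costs are divided by $N$ and its constraint by $2$, problem (6) satisfies Assumption 4.5 with $\sigma=1/2$. The proof of Corollary 4.4 shows that its expected synchronous gap stays of order $N$ for $\Omega(N)$ rounds.

*Remark 4.8 (Bounded delays):* The proofs use only a lower bound on the activation probability and short idle periods that directly follow an activation. They remain valid if an agent is forced to be active after $d$ consecutive idle rounds in Theorem 4.2, or after $K$ in Theorem 4.6. The network then satisfies the periodic connectivity assumption of [2]. □

The results have several limits. They count rounds rather than arithmetic, and delays may enlarge the pool in (S-I). They compare two schedules of one algorithm, and do not claim that it is the best method for a complete network. The constant $\gamma$ deteriorates quickly with $d$, and Theorem 4.6 gives no rate below the floor $\Gamma$. Sparse networks, unbounded local sets and the big-M phase are not covered.

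## V. Conclusions

With all-to-all communication and feasible initial bases, timing can decide whether the Two-Stage Distributed Simplex benefits from parallel column generation. For synchronous interval agents, progress after the first round is limited by the $d$ split agents. Under random delays, the same algorithm contracts the expected gap at a rate independent of the number of agents. This can replace a linear number of rounds by a logarithmic one. With bounded data and a feasibility margin, a rate independent of $N$ persists for general local polytopes down to an explicit floor. It remains open which sparse networks allow a comparable speed-up.

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*. Athena Scientific, 1997.

[2] M. Bürger, G. Notarstefano, and F. Allgöwer, "Locally constrained decision making via two-stage distributed simplex," in *IEEE Conference on Decision and Control and European Control Conference*, Orlando, FL, 2011.

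[3] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," *IEEE Transactions on Automatic Control*, vol. 56, no. 10, pp. 2247–2261, 2011.

[4] M. Bürger, G. Notarstefano, F. Bullo, and F. Allgöwer, "A distributed simplex algorithm for degenerate linear programs and multi-agent assignments," *Automatica*, vol. 48, no. 9, pp. 2298–2304, 2012.

[5] G. B. Dantzig and P. Wolfe, "The decomposition algorithm for linear programs," *Econometrica*, vol. 29, no. 4, pp. 767–778, 1961.

[6] M. Bürger, G. Notarstefano, and F. Allgöwer, "A polyhedral approximation framework for convex and robust distributed optimization," *IEEE Transactions on Automatic Control*, vol. 59, no. 2, pp. 384–395, 2014.

[7] A. Testa and G. Notarstefano, "Generalized assignment for multi-robot systems via distributed branch-and-price," arXiv:2004.11857, 2020.

[8] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, no. 2, pp. 488–499, 1995.

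[9] K. Hinnenthal, C. Scheideler, and M. Struijs, "Fast distributed algorithms for LP-type problems of bounded dimension," arXiv:1904.10706, 2019.

[10] T. Kitahara and S. Mizuno, "A bound for the number of different basic solutions generated by the simplex method," *Mathematical Programming*, vol. 137, pp. 579–586, 2013.

[11] S. Basso and A. Ceselli, "Asynchronous column generation," in *Workshop on Algorithm Engineering and Experiments*, 2017.

[12] J. Wolfson-Pou and E. Chow, "Convergence models and surprising results for the asynchronous Jacobi method," in *IEEE International Parallel and Distributed Processing Symposium*, 2018, pp. 940–949.

[13] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[14] M. E. Lübbecke and J. Desrosiers, "Selected topics in column generation," *Operations Research*, vol. 53, no. 6, pp. 1007–1023, 2005.
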